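\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\algname{{\tt EMA-Nesterov}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bm{\mathbf{m}}
\def\bv{\mathbf{v}}
\def\bu{\mathbf{u}}
\def\bw{\mathbf{w}}
\def\bg{\mathbf{g}}
\def\bp{\mathbf{p}}
\newcommand{\dotp}[2]{\langle #1, #2\rangle}

\title{EMA-Nesterov as a Relaxed Nesterov Step:\\ A Short Proof of Accelerated Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\algname} extrapolates along an exponential moving average (EMA) of past updates. \citet{yau2026} proved that it converges at accelerated rates on smooth strongly convex and smooth convex problems, by two separate Lyapunov calculations. We give one short proof of both theorems. In suitable variables, an iteration of {\algname} is an ordinary Nesterov step after which the new auxiliary point is averaged with the old one. The EMA therefore adds just one application of Jensen's inequality to the classical one-step estimate. The proof is self-contained, covers the original step sizes and the full range of EMA rates, and loses nothing in the constants. As a supplement, we determine the exact order of the convex rate in terms of the EMA rate.
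\end{abstract}

\section{Introduction}

Lookahead is a common way to speed up a base optimizer: each step starts from an extrapolated position instead of the current iterate. The accelerated gradient method of \citet{nesterov1983} extrapolates along the latest update. Since that direction is noisy in neural network training, \citet{yau2026} replaced it by an EMA of all past updates. With gradient descent as the base optimizer, their {\algname} algorithm starts from $\bx^0\in\mathbb{R}^d$ and $\bm^0=\mathbf{0}$ and iterates
\begin{equation}\label{eq:ema}
\by^t=\bx^t+\beta_t\bm^t,\qquad
\bx^{t+1}=\by^t-\alpha\nabla f(\by^t),\qquad
\bm^{t+1}=\gamma\bm^t+(1-\gamma)(\bx^{t+1}-\bx^t).
\end{equation}
Their main theoretical result is that acceleration survives this change. The error is $\mathcal{O}((1-\sqrt{(1-\gamma)/\kappa})^T)$ for strongly convex objectives with condition number $\kappa$, and $\mathcal{O}(L/((1-\gamma)^3T^2))$ for convex $L$-smooth objectives.

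Their proofs, the only ones we know of these two statements, are considerably heavier than the proofs for $\gamma=0$. In the strongly convex case a cross term proportional to $\gamma$ fails to cancel, and it is controlled by computing and factoring the discriminant of a residual quadratic form. The convex case starts afresh and relies on an explicit rational identity for the Lyapunov weights. We show that these steps can be avoided; Table~\ref{tab:compare} compares the two routes.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
\toprule
{\bf Step} & {\bf \citet{yau2026}} & {\bf This work}\\
\midrule
One-step estimate & derived separately in each case & one inequality, \eqref{eq:key}\\
Strongly convex case & residual quadratic form and its discriminant & substitute constant parameters\\
Convex case & rational identity with cubic numerator & one-line derivative bound\\
\bottomrule
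\end{tabular}
\caption{Ingredients of the two convergence analyses of {\algname}.}
\label{tab:compare}
\end{table}

\paragraph{Our Contributions}
\begin{itemize}
\item We write an iteration of \eqref{eq:ema} as a Nesterov step followed by a convex combination. This takes one line, identity \eqref{eq:relax}.
\item We deduce both theorems of \citet{yau2026} from the resulting one-step inequality. Apart from the standard quadratic upper and lower bounds on $f$, that inequality uses only the convexity of $\|\cdot\|^2$.
\item As a supplement that is not needed for these proofs, we show that the worst-case convex rate has exact order $1/(T+(1-\gamma)T^2)$.
\end{itemize}

\section{Understanding One Step of Nesterov's Method}\label{sec:nesterov}

We first recall the classical estimate to which {\algname} will be reduced, and then relate it to earlier analyses. All norms are Euclidean.

\begin{assumption}\label{assm}
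The function $f:\mathbb{R}^d\to\mathbb{R}$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, where $0\le\mu<L$. It attains its minimum at $\bx^\star$. We write $R:=\|\bx^0-\bx^\star\|$ and, if $\mu>0$, $\kappa:=L/\mu$.
\end{assumption}

\textbf{Normalization.} The learning rate is always $\alpha=1/L$. Replacing $f$ by $(f(\bx^\star+\cdot)-f(\bx^\star))/L$ then only translates the iterates. Outside the theorem statements we therefore assume
\[
L=\alpha=1,\qquad \bx^\star=\mathbf{0},\qquad f(\bx^\star)=0,\qquad 0\le\mu<1 .
\]

Given a current point $\bx$, an auxiliary point $\bv$ and a weight $\theta\in(\mu,1]$, a Nesterov step computes
\begin{equation}\label{eq:nesterov}
\by=\bx+\frac{\theta-\mu}{1-\mu}(\bv-\bx),\qquad
\bx^+=\by-\nabla f(\by),\qquad
\bu=\bx+\frac{\bx^+-\bx}{\theta}.
\end{equation}
The classical method continues from the pair $(\bx^+,\bu)$.

\begin{lemma}\label{lem}
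For any $\bx,\bv\in\mathbb{R}^d$, the step \eqref{eq:nesterov} satisfies
\[
f(\bx^+)+\tfrac{\theta^2}{2}\|\bu\|^2\le(1-\theta)f(\bx)+\tfrac{\theta(\theta-\mu)}{2}\|\bv\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\bg:=\nabla f(\by)$ and $\bp:=\by-(1-\theta)\bx$. By \eqref{eq:nesterov},
\[
\bp=(\theta-\mu)\bv+\mu\by,\qquad \bp-\bg=\theta\bu .
\]
Smoothness gives $f(\bx^+)\le f(\by)-\frac12\|\bg\|^2$. Convexity gives $f(\by)\le f(\bx)+\dotp{\bg}{\by-\bx}$, and $\mu$-strong convexity gives $f(\by)\le\dotp{\bg}{\by}-\frac{\mu}{2}\|\by\|^2$. Weighting the last two bounds by $1-\theta$ and $\theta$,
\begin{align*}
f(\bx^+)&\le(1-\theta)f(\bx)+\dotp{\bg}{\bp}-\tfrac12\|\bg\|^2-\tfrac{\theta\mu}{2}\|\by\|^2\\
&=(1-\theta)f(\bx)+\tfrac12\|\bp\|^2-\tfrac{\theta^2}{2}\|\bu\|^2-\tfrac{\theta\mu}{2}\|\by\|^2 .
\end{align*}
Finally, $\bp/\theta$ is a convex combination of $\bv$ and $\by$, so $\|\bp\|^2\le\theta(\theta-\mu)\|\bv\|^2+\theta\mu\|\by\|^2$.
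\end{proof}

Neither Lemma~\ref{lem} nor its method of proof is new. Estimates of this kind underlie the analyses of \citet{nesterov2004}, \citet{beck2009} and \citet{chambolle2016}; see \citet{liu2025} for a concise recent treatment. Accelerated schemes whose auxiliary sequence takes a shortened step are also familiar from stochastic optimization \citep{vaswani2019,liubelkin2020}. For {\algname} itself, \citet{jiang2026} gave a reformulation as a reflected Krasnosel'ski\u{\i}--Mann iteration, which averages the outputs of the base optimizer. The averaging we use acts on Nesterov's auxiliary point, and this is what makes Lemma~\ref{lem} applicable.

\section{Relaxed Nesterov's Lookahead}

\subsection{Exponential Moving Average as Relaxation}\label{sec:relax}

Write $\delta:=1-\gamma$. Following \citet{yau2026}, we take positive numbers $c_t$ and consider $\bv^t:=\bx^t+c_t\bm^t$, so that $\bv^0=\bx^0$. Define
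\begin{equation}\label{eq:params}
\lambda_t:=1-\frac{\gamma c_{t+1}}{c_t},\qquad \theta_t:=\frac{\lambda_t}{1+\delta c_{t+1}},
\end{equation}
and suppose that
\begin{equation}\label{eq:cond}
\theta_t>\mu,\qquad \beta_t=c_t\,\frac{\theta_t-\mu}{1-\mu}.
\end{equation}
Both step size rules of \citet{yau2026} will turn out to have this form. Then $0<\theta_t<\lambda_t\le1$, and the Nesterov step \eqref{eq:nesterov} from $(\bx^t,\bv^t)$ with weight $\theta_t$ produces exactly $\by^t$ and $\bx^{t+1}$. Its new auxiliary point is $\bu^{t+1}:=\bx^t+(\bx^{t+1}-\bx^t)/\theta_t$. On the other hand, the EMA recursion gives
\begin{equation}\label{eq:relax}
\bv^{t+1}=\bx^t+\gamma c_{t+1}\bm^t+(1+\delta c_{t+1})(\bx^{t+1}-\bx^t)
=(1-\lambda_t)\bv^t+\lambda_t\bu^{t+1}.
\end{equation}
Thus {\algname} moves the auxiliary point a fraction $\lambda_t$ of the way to where Nesterov's method would put it. By Jensen's inequality,
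\[
\|\bv^{t+1}\|^2\le(1-\lambda_t)\|\bv^t\|^2+\lambda_t\|\bu^{t+1}\|^2 .
\]
Multiply this by $\theta_t^2/(2\lambda_t)$ and add Lemma~\ref{lem}. The terms in $\bu^{t+1}$ cancel, leaving
\begin{equation}\label{eq:key}
\boxed{\;f(\bx^{t+1})+\frac{\theta_t^2}{2\lambda_t}\|\bv^{t+1}\|^2
\le(1-\theta_t)f(\bx^t)+\Big(\frac{\theta_t^2}{2\lambda_t}-\frac{\mu\theta_t}{2}\Big)\|\bv^t\|^2 .\;}
\end{equation}

\subsection{Convergence Analysis}

Theorems~\ref{thm:sc} and~\ref{thm:cvx} below are Theorems 1 and 2 of \citet{yau2026}, with the constants made explicit. Each follows by inserting its parameters into \eqref{eq:key}.

\textbf{Strongly Convex $f(\bx)$.} Here $c_t$ is constant, and \eqref{eq:key} is already a contraction.

\begin{theorem}\label{thm:sc}
Let Assumption~\ref{assm} hold with $\mu>0$, and let $\gamma\in[0,1-1/\kappa)$. Run \eqref{eq:ema} with $\alpha=1/L$ and $\beta_t=\frac{(\sqrt{1-\gamma}-\sqrt{1/\kappa})^2}{(1-\gamma)(1-1/\kappa)}$. Then for every $T\ge1$,
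\[
f(\bx^T)-f(\bx^\star)\le\Big(1-\sqrt{(1-\gamma)/\kappa}\Big)^T\Big(f(\bx^0)-f(\bx^\star)+\frac{\mu}{2}R^2\Big).
\]
\end{theorem}

The substitution is carried out in Appendix~\ref{app:sc}.

\textbf{Non-strongly Convex $f(\bx)$.} Here $c_t$ grows linearly, and \eqref{eq:key} telescopes.

\begin{theorem}\label{thm:cvx}
Let Assumption~\ref{assm} hold with $\mu=0$, and let $\gamma\in[0,1)$. Run \eqref{eq:ema} with $\alpha=1/L$ and $\beta_t=\frac{c_t-\gamma c_{t+1}}{1+(1-\gamma)c_{t+1}}$, where $c_t=1+\frac{\gamma}{4(1-\gamma)}+\frac t4$. Then for every $T\ge1$,
\[
f(\bx^T)-f(\bx^\star)\le\frac{40\,LR^2}{(1-\gamma)^3T^2}.
\]
\end{theorem}

Appendix~\ref{app:cvx} contains the proof; the original argument gives $97/2$ in place of $40$. Two of the three factors of $1-\gamma$ come from the initial value of the Lyapunov function. They disappear if the first $\lceil1/(1-\gamma)\rceil$ iterations are treated separately, which we do in Appendix~\ref{app:sharp}.

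\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that, in the setting of Theorem~\ref{thm:cvx},
\[
f(\bx^T)-f(\bx^\star)\le\frac{C\,LR^2}{T+(1-\gamma)T^2}.
\]
Conversely, for all $\gamma\in[0,1)$, $T\ge1$ and $L,R>0$, there is a one-dimensional instance on which the error is at least $LR^2/\big(8(T+(1-\gamma)T^2)\big)$.
\end{theorem}

\section{Conclusion}

With the step sizes of \citet{yau2026}, averaging the lookahead direction amounts to averaging Nesterov's auxiliary point. The Lyapunov function is convex in that point, so the classical one-step estimate carries over and yields both accelerated rates.

\appendix

\section{Convergence Proof}

We keep the normalization of Section~\ref{sec:nesterov} and the notation $\delta=1-\gamma$. The choices of $c_t$ are those of \citet{yau2026}. So are the resulting Lyapunov functions, apart from the initial weight $A_0$.

\subsection{Strongly Convex}\label{app:sc}

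Now $\mu=1/\kappa<\delta$, so $r:=\sqrt{\delta\mu}$ satisfies $\mu<r<\delta$. Take $c_t=1/r-1/\delta>0$. Then \eqref{eq:params} gives $\lambda_t=\delta$ and $\theta_t=r$. Condition \eqref{eq:cond} holds because
\[
c_t(r-\mu)=\Big(1-\frac r\delta\Big)\Big(1-\frac\mu r\Big)=\Big(1-\sqrt{\mu/\delta}\Big)^2=(1-\mu)\beta_t .
\]
Since $\theta_t^2/\lambda_t=\mu$, inequality \eqref{eq:key} reads
\[
f(\bx^{t+1})+\frac\mu2\|\bv^{t+1}\|^2\le(1-r)\Big(f(\bx^t)+\frac\mu2\|\bv^t\|^2\Big).
\]
Iterating from $\bv^0=\bx^0$ proves Theorem~\ref{thm:sc}. \hfill$\square$

\subsection{General Convex}\label{app:cvx}

Fix $t\ge0$ and put $s:=\delta(t+4)$. Then $4\delta c_t=s+\gamma$ and $4\delta c_{t+1}=s+1$, so \eqref{eq:params} gives
\begin{equation}\label{eq:cvxparams}
\lambda_t=\frac{\delta s}{s+\gamma},\qquad \frac{\lambda_t}{\theta_t}=\frac{s+5}{4}.
\end{equation}
In particular $\theta_t>0$. The prescribed $\beta_t$ equals $c_t\theta_t$ by \eqref{eq:params}, so \eqref{eq:cond} holds with $\mu=0$. For $\sigma>0$ and $t\ge0$, define
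\[
\varphi(\sigma):=(\sigma+5)^2\Big(1+\frac\gamma\sigma\Big),\qquad
A_t:=\frac{\varphi(\delta(t+3))}{16\delta},\qquad
\Phi_t:=A_tf(\bx^t)+\frac12\|\bv^t\|^2 .
\]
By \eqref{eq:cvxparams} we have $A_{t+1}=\lambda_t/\theta_t^2$. Multiplying \eqref{eq:key} by this number gives
\[
\Phi_{t+1}\le\Big(A_{t+1}-\frac{s+5}{4}\Big)f(\bx^t)+\frac12\|\bv^t\|^2 .
\]
On $[s-\delta,s]$ we have $\varphi'(\sigma)=2(\sigma+5)+\gamma(1-25/\sigma^2)\le4(s+5)$. Hence $A_{t+1}-A_t\le(s+5)/4$, and so $\Phi_{t+1}\le\Phi_t$.

Finally, $A_T\ge\delta T^2/16$, and $\varphi(3\delta)=(3\delta+5)^2\,\frac{1+2\delta}{3\delta}\le64/\delta$ gives $A_0\le4/\delta^2$. Since $f(\bx^0)\le R^2/2$ by smoothness,
\[
f(\bx^T)\le\frac{\Phi_0}{A_T}\le\frac{16}{\delta T^2}\Big(\frac{4}{\delta^2}+1\Big)\frac{R^2}{2}\le\frac{40R^2}{\delta^3T^2}.
\]
This proves Theorem~\ref{thm:cvx}. \hfill$\square$

\section{Sharp Dependence on the EMA Rate}\label{app:sharp}

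This appendix proves the supplementary Theorem~\ref{thm:sharp}. We use the notation of Appendix~\ref{app:cvx}, in which $\beta_t=c_t\theta_t=s/(s+5)\in(0,1)$.

\subsection{Upper Bound}

With $\bg=\nabla f(\by^t)$, smoothness and convexity give $f(\bx^{t+1})\le f(\bz)+\dotp{\bg}{\by^t-\bz}-\frac12\|\bg\|^2$ for every $\bz$. Equivalently,
\begin{equation}\label{eq:three}
f(\bx^{t+1})+\tfrac12\|\bx^{t+1}-\bz\|^2\le f(\bz)+\tfrac12\|\by^t-\bz\|^2 .
\end{equation}
Let $N:=\lceil1/\delta\rceil$, so that $1\le\delta N\le2$, and let $B:=e^4R$.

\textbf{The first $N$ iterates are bounded.} The points $\bw^t:=\bx^t-\bm^t/\delta$ satisfy $\bw^0=\bx^0$ and $\bw^{t+1}=\gamma\bw^t+\delta\bx^t$. (Up to an index shift, they form the averaged sequence in the reformulation of \citet{jiang2026}.) With $M_t:=\max_{i\le t}\|\bx^i\|$, it follows that $\|\bw^t\|\le M_t$ and $\|\bm^t\|\le2\delta M_t$. Taking $\bz=\mathbf{0}$ in \eqref{eq:three} gives $\|\bx^{t+1}\|\le\|\by^t\|\le(1+2\delta)M_t$, so $M_N\le(1+2\delta)^NR\le B$. Thus, for $t\le N$,
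\begin{equation}\label{eq:early}
\|\bx^t\|\le B,\qquad \|\bm^t\|\le2\delta B,\qquad \|\by^t\|^2\le\|\bx^t\|^2+8\delta B^2 .
\end{equation}

\textbf{The case $T\le N$.} Let $H_t:=f(\bx^t)+\|\bm^t\|^2/(2\delta)$; for $\gamma=0$ this is the usual inertial energy \citep{chambolle2015}. Jensen's inequality for $\bm^{t+1}$, followed by \eqref{eq:three} with $\bz=\bx^t$, gives
\[
H_{t+1}\le f(\bx^{t+1})+\tfrac12\|\bx^{t+1}-\bx^t\|^2+\tfrac{\gamma}{2\delta}\|\bm^t\|^2
\le f(\bx^t)+\Big(\tfrac12+\tfrac{\gamma}{2\delta}\Big)\|\bm^t\|^2=H_t .
\]
Summing \eqref{eq:three} with $\bz=\mathbf{0}$ and using \eqref{eq:early}, we get $\sum_{t=1}^Tf(\bx^t)\le R^2/2+4\delta TB^2\le9B^2$. Therefore
\begin{equation}\label{eq:earlyrate}
Tf(\bx^T)\le\sum_{t=1}^TH_t\le9B^2+2\delta TB^2\le13B^2 .
\end{equation}
This is the required bound, since $T+\delta T^2\le3T$.

\textbf{The case $T>N$.} Since $\delta(N+3)\in[1,5]$, we have $A_N\le13/\delta$ and $4\delta c_N=\delta(N+3)+1\le6$. Now \eqref{eq:earlyrate} gives $f(\bx^N)\le13\delta B^2$, and \eqref{eq:early} gives $\|\bv^N\|\le4B$. Hence $\Phi_N\le177B^2$, and the monotonicity of $\Phi_t$ yields
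\[
f(\bx^T)\le\frac{\Phi_N}{A_T}\le\frac{16\cdot177\,B^2}{\delta T^2}.
\]
This is the required bound, since $T+\delta T^2\le2\delta T^2$. \hfill$\square$

\subsection{Lower Bound}

We use the Huber function, as \citet{drori2014} did for gradient descent. Put $S:=T+\delta T^2$ and $\varepsilon:=R/(2S)$. On $\mathbb{R}$, let $f(x)=x^2/2$ for $|x|\le\varepsilon$ and $f(x)=\varepsilon|x|-\varepsilon^2/2$ otherwise, and start at $x^0=R$. This function is convex and $1$-smooth, and $|f'|\le\varepsilon$.

From $m^{t+1}=(\gamma+\delta\beta_t)m^t-\delta f'(y^t)$ we get $|m^t|\le\delta\varepsilon t$, and hence $|x^{t+1}-x^t|\le\varepsilon(1+\delta t)$. So $x^T\ge R-\varepsilon S=R/2\ge\varepsilon$, and
\[
f(x^T)\ge\frac{\varepsilon x^T}{2}\ge\frac{R^2}{8S}.
\]
Multiplying $f$ by $L$ gives the stated instance. \hfill$\square$

\end{document}
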